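# On the Sample Complexity of General Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the sample complexity of any estimator defined by $p$ estimating equations in $p$ unknowns, or by minimizing a convex energy in $p$ variables. No curvature, Lipschitz constant or entropy bound is assumed. The $N$ i.i.d. observations receive independent random weights in $[1-\tau,1]$, where $\tau$ may be tiny. With high probability, every nondegenerate solution of the empirical problem exactly solves the population problem of a distribution within squared Hellinger distance $O((p\log(N/\tau)+\log K)/N)$ of the true one. Here $K$ is the expected number of solutions on only $4p$ observations, and $K=1$ in the convex case. The bound is sharp up to a constant for small $\tau\le 1/N$, and no such bound holds without weights, even in the plane. It follows from a plug-in principle: a probabilistic estimate valid at each fixed parameter may be applied at all solutions, as if they belonged to a deterministic net. We deduce a Sauer-type bound for the number of critical points of an empirical energy, and guarantees for convex and non-convex robust PCA.

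## 1 Introduction

A basic task of statistics is to decide how large an i.i.d. sample must be before a solution of an empirical equation nearly solves the corresponding population equation. At a parameter chosen before sampling, the two equations differ by $O(N^{-0.5})$. The estimator, however, depends on the sample. The standard remedy is to prove convergence uniformly over all parameters, which requires Lipschitz constants, entropy bounds or finite VC dimension (see e.g., [24, 19]). The number of parameters cannot replace these assumptions, as the one-parameter family $\sin(\theta x)$ shows.

Coudron and Lerman [9] met this difficulty when analyzing the robust PCA estimator of Zhang and Lerman [26]. They noted in [9, §3.5] that their theorem would be immediate if Hoeffding's inequality could be applied at the estimator itself, and that this step is not legitimate. They replaced it by an argument with nets and a curvature constant $\alpha_0$, whose estimation they left open.

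Later work showed that the obstruction is real even for convex losses. Empirical minimizers of bounded convex losses can fail in dimension two [13]. For Lipschitz convex losses, subdifferentials need not converge uniformly [23], and empirical minimizers can be far from stationary at every sample size [2]. On the positive side, the excess risk for such losses is understood [7], and Areces, Duchi and Sommers [3] find their stationary points by adding a random linear term to the energy.

Here we show that the step rejected in [9] becomes valid after a slight random reweighting of the observations. This holds for arbitrary statistics and for equations with no convexity at all. Besides the dimension, the only complexity that matters is the number of solutions on a sample of size $4p$.

### 1.1 Weighted Estimating Equations and their Solutions

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$. All functions below are Borel. We consider two types of problems.

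**(S)** $\Theta$ is a second countable smooth manifold of dimension $p\ge1$, possibly non-compact or disconnected, and each $\psi(\cdot,x)$ is a $C^1$ vector field on $\Theta$. A point $\theta$ *solves the problem of* a finite measure $\nu$ if
$$\int\psi(\theta,x)\,d\nu(x)=0. \tag{1.1}$$
For finitely supported $\nu$, let $Z(\nu)$ be the set of *nondegenerate* solutions, that is, those at which the derivative of the left side is invertible.

**(C)** $\Theta\subset\mathbb R^p$ is compact and convex, and each $f(\cdot,x)$ is convex and continuous on $\Theta$. A point solves the problem of $\nu$ if it minimizes $\int f(\cdot,x)\,d\nu(x)$. Here $Z(\nu)$ consists of the minimizer of least norm.

The dependence on $x$ is unrestricted. An observation may itself be an arbitrary function, such as the cost of a scenario or the excess demand of a consumer.

The sample consists of i.i.d. pairs $z_i=(x_i,w_i)$ with law $\lambda$. We assume that $x_i\sim\mu$, that $w_i\in(0,1]$, and that the conditional density of $w_i$ given $x_i$ is at most $1/\tau$. We call the weights *uniform* if $w_i$ is independent of $x_i$ and uniform on $[1-\tau,1]$. Define
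$$Z_N:=Z\Big(\sum_{i=1}^Nw_i\delta_{x_i}\Big),\qquad K:=1\vee\mathbb E\,\Big|Z\Big(\sum_{i=1}^{4p}u_i\delta_{x_i}\Big)\Big|, \tag{1.2}$$
where the $u_i$ are i.i.d. uniform on $[0,1]$ and independent of the sample. The number $K$ does not depend on $N$. It equals 1 for type (C), and whenever (1.1) has at most one nondegenerate solution for all positive weights. This includes monotone fields and gradients of geodesically convex losses.

### 1.2 Main Results of this Paper

We write $H(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for the squared Hellinger distance. Throughout, $N\ge8p$, $K<\infty$, $0<\delta<1$ and
$$\varepsilon_N:=\sqrt{\frac{22\,p\log(N/\tau)+\log(K/\delta)}{N}}. \tag{1.3}$$

**Theorem 1.1.** *Consider a problem of type (S) or (C) with uniform weights, in which $\psi(\theta,\cdot)$, respectively $f(\theta,\cdot)$, is $\mu$-integrable for each $\theta$. With probability at least $1-\delta$, every $\theta\in Z_N$ solves the problem of some probability measure $\mu'$ on $\mathcal X$ with*
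$$H(\mu,\mu')\le3\varepsilon_N. \tag{1.4}$$

Theorem 1.1 follows from the plug-in principle below. Let $T$ range over the subsets of $\{1,\dots,N\}$ of size $4p$. A family of functions $\Phi_T(\theta;z_1,\dots,z_N)\in[0,\infty]$ is a *pointwise test* if each $\Phi_T$ satisfies two conditions:

- it does not depend on $(w_j)_{j\in T}$;
- for every fixed $\theta$ and $(x_j)_{j\in T}$, its expectation over $(z_i)_{i\notin T}$ is at most 1.

**Theorem 1.2.** *For every problem of type (S) or (C) and every pointwise test,*
$$\mathbb E\sum_{\theta\in Z_N}\min_T\Phi_T(\theta;z_1,\dots,z_N)\le K\,\tau^{-4p}N^{18p}. \tag{1.5}$$

A typical $\Phi_T$ is the indicator of a bad event divided by its probability. Thus, apart from $4p$ observations, the sample behaves at every solution as it would on a deterministic net of $K\tau^{-4p}N^{18p}$ points. No continuity in $\theta$ is required of the test.

Several ingredients are known. Random weights come from the bootstrap [20]. Randomly perturbed energies are used for privacy in [8] and for stationarity in [3]. The density of the solutions of an estimating equation is given by a Kac–Rice formula [22, 1]. Generalization through a small subsample is the idea of sample compression [18] and of the scenario approach [5]. To our knowledge, the new point is that the density of solutions for the full sample is always dominated by those for subsamples of size $4p$ (Proposition 3.1).

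## 2 Implications and Extensions of the Main Results

### 2.1 Sample Complexity

Theorem 1.1 gives a sample complexity of order $p\log(p/\tau)+\log K$ for any fixed accuracy and confidence. To convert (1.4) into more familiar bounds, note that for bounded $g$ and $H=H(\mu,\mu')$,
$$\Big|\int g\,d\mu-\int g\,d\mu'\Big|\le\min\big\{2H\|g\|_\infty,\ 2H\,\mathrm{sd}_\mu(g)+2H^2\|g\|_\infty\big\}. \tag{2.1}$$
Both bounds follow from the Cauchy–Schwarz inequality. For the second, center $g$ and write $d\mu'-d\mu=2\sqrt{d\mu}\,(\sqrt{d\mu'}-\sqrt{d\mu})+(\sqrt{d\mu'}-\sqrt{d\mu})^2$.

For type (S), take $g=\langle v,\psi(\theta,\cdot)\rangle$. Simultaneously for all $\theta\in Z_N$ and all directions $v$,
$$\int g\,d\mu\le6\varepsilon_N\,\mathrm{sd}_\mu(g)+18\varepsilon_N^2\|g\|_\infty. \tag{2.2}$$
For type (C) with $Z_N=\{\hat\theta\}$, (2.2) holds with $g=f(\hat\theta,\cdot)-f(\theta,\cdot)$, simultaneously for all $\theta\in\Theta$.

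If the solution $\theta(\mu')$ is unique for each $\mu'$, then the error in any metric $\rho$ is at most $\omega(3\varepsilon_N)$, where
$$\omega(\varepsilon):=\sup\{\rho(\theta(\mu'),\theta(\mu)):H(\mu,\mu')\le\varepsilon\}.$$
The same modulus, at radius of order $N^{-0.5}$, gives a local minimax lower bound for all estimators [11]. These conclusions are informative mainly for robust estimators or bounded data. Otherwise a tiny mass may move the solution arbitrarily far.

### 2.2 Arbitrary Statistics of the Solutions

**Corollary 2.1.** *For any Borel $h:\Theta\times\mathcal X\to[0,1]$, with probability at least $1-\delta$,*
$$\Big|\frac1N\sum_{i=1}^Nh(\theta,x_i)-\int h(\theta,x)\,d\mu(x)\Big|\le\varepsilon_N\qquad\forall\,\theta\in Z_N.$$

*Proof.* We may assume $\varepsilon_N\le1$. By Hoeffding's inequality, the centered sum over $i\notin T$ exceeds $N\varepsilon_N/\sqrt2$ in absolute value with probability at most $\pi:=2e^{-N\varepsilon_N^2}$. Let $\Phi_T$ be the indicator of this event divided by $\pi$. By (1.5), with probability at least $1-\delta$ every solution avoids the event for some $T$. The indices in $T$ contribute at most $4p\le N\varepsilon_N/11$. ∎

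Thus at every nondegenerate critical point of an arbitrary $C^2$ energy, the training error is close to the test error, whatever bounded loss measures them.

### 2.3 Growth of the Number of Solutions

Taking $\Phi_T\equiv1$ gives an analogue of Sauer's lemma [21], with $p$ in the role of the VC dimension.

**Corollary 2.2.** $\mathbb E|Z_N|\le K\tau^{-4p}N^{18p}$.

In particular, if the expected number of nondegenerate critical points is finite for $4p$ observations, it grows at most polynomially in $N$.

### 2.4 Convex Robust PCA

Let $\mathcal X$ be the ball of radius $R_\mu$ in $\mathbb R^D$ and $f(\mathbf Q,\mathbf x)=\|\mathbf Q\mathbf x\|$. The generalized inverse covariance [26] corresponds to $\Theta=\{\mathbf Q\succeq0:\operatorname{tr}\mathbf Q=1\}$. The constraint $\mathbf Q\succeq0$ is harmless, since replacing $\mathbf Q$ by $|\mathbf Q|/\operatorname{tr}|\mathbf Q|$ does not increase the energy. REAPER [17] corresponds to $\Theta=\{0\preceq\mathbf Q\preceq\mathbf I:\operatorname{tr}\mathbf Q=D-d\}$. Both are of type (C) with $p\le D(D+1)/2$.

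With $\tau=1/N$, therefore, $O(D^2\log D)$ samples make the estimator $\hat{\mathbf Q}_N$ the exact population solution of a distribution close to $\mu$. Neither $\alpha_0$, nor $R_\mu$, nor the two-subspaces criterion of [9] enters this bound. If, as in [9], the population energy exceeds its minimum by at least $\frac{\alpha_0}2\|\mathbf Q-\hat{\mathbf Q}\|_F^2$, then (2.1) gives
$$\|\hat{\mathbf Q}_N-\hat{\mathbf Q}\|_F\le12R_\mu\varepsilon_N/\alpha_0.$$
We do not claim that the dependence on $D$ is optimal for this particular energy.

For these estimators the data can supply the weights. Let $\mathbf y_i$ be i.i.d. in the unit ball, and suppose that $\|\mathbf y_i\|$ has conditional density at most $1/\tau$ given the direction of $\mathbf y_i$. The unweighted energy $\sum\|\mathbf Q\mathbf y_i\|$ is then a weighted energy with $w_i=\|\mathbf y_i\|$ and $\mathbf x_i=\mathbf y_i/w_i$. Theorem 1.2 thus applies to the *original* estimators. So does Theorem 1.1, by pushing the measure of Lemma 3.4 forward under $(\mathbf x,w)\mapsto w\mathbf x$.

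The nuclear norm programs [6, 25], which [9] singles out as hard to analyze, are also covered (a related reformulation appears in [14]). They minimize $N^{-1/2}\|\mathbf L\|_{\rm nuc}+N^{-1}\sum|\mathbf x_i-\boldsymbol\ell_i|$, where $|\cdot|$ is a norm and $\boldsymbol\ell_i$ are the columns of $\mathbf L$. The first term is the infimum over $\mathbf S\succ0$ of $\frac12(\operatorname{tr}\mathbf S+N^{-1}\sum\boldsymbol\ell_i^T\mathbf S^{-1}\boldsymbol\ell_i)$. Minimizing over each $\boldsymbol\ell_i$ leaves the average of the convex loss
$$f(\mathbf S,\mathbf x)=\tfrac12\operatorname{tr}\mathbf S+\max_{|\mathbf v|_*\le1}\big(\langle\mathbf v,\mathbf x\rangle-\tfrac12\mathbf v^T\mathbf S\mathbf v\big),\qquad\mathbf S\succeq0.$$
Its minimizers satisfy $\operatorname{tr}\mathbf S\le2\max_{\mathcal X}|\mathbf x|$, so this is a problem of type (C).

### 2.5 Non-convex Robust PCA

Let $\Theta$ be the Grassmannian of $d$-subspaces of $\mathbb R^D$, so that $p=d(D-d)$. For $\mathbf x\ne0$ and $\eta>0$, let $\psi$ be the gradient of $(\operatorname{dist}(\mathbf x,L)^2+\eta\|\mathbf x\|^2)^{1/2}$. This is a smoothed least absolute deviations energy (cf. [16]).

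To bound $K$, cover $\Theta$ by the $\binom Dd$ standard charts. In each of them the loss of $\mathbf x_i$ is $\sqrt{h_i/g}$, where $g$ and $h_i$ are positive polynomials of degree at most $2d$, obtained from Gram determinants. With $t_i=\sqrt{g/h_i}$, a nondegenerate critical point for $4p$ observations gives a nonsingular solution of
$$t_i^2h_i=g\quad(1\le i\le4p),\qquad\sum_iu_it_i(g\nabla h_i-h_i\nabla g)=0.$$
Bézout's theorem yields $K\le\binom Dd(4d)^{5p}$. Hence Theorems 1.1 and 1.2 hold at all nondegenerate critical subspaces, with $\varepsilon_N^2=O((dD\log(N/\tau)+\log(1/\delta))/N)$ uniformly in $\eta$.

### 2.6 Sharpness and the Need for Weights

**Proposition 2.3.** *There is an absolute constant $c>0$ such that the following hold for uniform weights.*

*(a) Let $p\ge2$ and $0\le\tau\le c$. There is a problem of type (C) in which, with probability at least $1/2$, an empirical minimizer can solve the problem of $\mu'$ only if*
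$$H(\mu,\mu')^2\ge c\min\{1,\ p\log(1/\tau)/N\}.$$

*(b) Let $m\le4N$. There is a problem of type (S) with $p=1$ and $K=2^m$ in which, with probability at least $1/2$, some $\theta\in Z_N$ requires $H(\mu,\mu')^2\ge m/(8N)$.*

Thus (1.3) has the right order in $p$, $\tau$ and $K$ when $\tau\le\min(c,1/N)$. The case $\tau=0$ shows that the unweighted estimator can fail at every sample size. We do not know whether the factor $\log N$ is needed when $\tau$ is constant. The example in (a) combines the planar constructions of [13, 23, 2] with an encoding of the sample by a linear term, as in [4].

*Proof.* (a) Put $q=\lfloor p/2\rfloor$ and $m=\lfloor\min\{4N/q,\log_{20}(1/(2\tau))\}\rfloor$. Then $m\ge16$ if $c$ is small. Let $\Theta$ be a product of $q$ unit discs. Give mass $1/(4N)$ to each symbol $(l,x)$ with $l\le q$ and $x\le m$. Put the remaining mass on a symbol with zero loss.

There are at most $3^m$ vectors $\mathbf n\in\mathbb Z_{\ge0}^m$ with $0<\|\mathbf n\|_1<m/2$. For $\xi\in[0,1]^m$ put $\xi_{\mathbf n}=\langle\mathbf n,\xi\rangle/\|\mathbf n\|_1$. If $\mathbf n,\mathbf n'$ have different supports and $\xi$ is uniform, then $|\xi_{\mathbf n}-\xi_{\mathbf n'}|\le20^{-m}$ has probability at most $m20^{-m}$. By a union bound we can fix $\xi$ so that all these differences exceed $20^{-m}\ge2\tau$.

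Let $e(s)=(1,s)/\sqrt{1+s^2}$. Let $C_x$ be the convex hull of $0$ and the points $e(s)$ with $|s-\xi_{\mathbf n}|\le\tau$ for some such $\mathbf n$ having $n_x>0$. Define
$$f(\theta,(l,x))=\Lambda\operatorname{dist}(\theta_l,C_x)-\langle(1,\xi_x),\theta_l\rangle.$$

Call disc $l$ good if its vector of sample counts satisfies $0<\|\mathbf n\|_1<m/2$. By Chebyshev's inequality this has probability at least $3/4$. So with probability at least $1/2$, at least half of the discs are good.

On a good disc, the linear part of the energy has a unique minimizer $e(s)$, and $|s-\xi_{\mathbf n}|\le\tau$. This point lies in $C_x$ for every observed $x$, so it equals $\hat\theta_l$. For unobserved $x$ it lies outside $C_x$, at distance at least some $\kappa>0$ that depends on neither the sample nor $\Lambda$.

Let $U$ be the set of unobserved symbols of good discs, so that $\mu(U)\ge qm/(16N)$. If $\hat\theta$ minimizes the energy of $\mu'$, comparison with $\theta=0$ gives $\Lambda\kappa\mu'(U)\le\sqrt2$. For large $\Lambda$ this forces $\mu'(U)\le\mu(U)/4$. Hence $H^2\ge(\sqrt{\mu(U)}-\sqrt{\mu'(U)})^2\ge qm/(64N)$.

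(b) Give mass $1/(4N)$ to each of $m$ symbols and the rest to one more. Let $\Theta$ contain one real line for each subset $U$ of the $m$ symbols, with $\psi(t,x)=t-\mathbf 1_U(x)$ on that line. With probability at least $1/2$, the set $U$ of unobserved ones has at least $m/2$ elements. The solution on its line is $t=0$, which forces $\mu'(U)=0$ and so $H^2\ge\mu(U)$. ∎

## 3 Proof of Theorems 1.1 and 1.2

### 3.1 Structure of the Proof

Through §3.6 we fix $x_1,\dots,x_N$. The weights are then independent, with densities at most $1/\tau$. Write $Z(w)=Z(\sum w_i\delta_{x_i})$ and $\psi_i=\psi(\cdot,x_i)$. Let $u^T$ be uniform on the vectors of $[0,1]^N$ that vanish outside $T$. Define
$$\gamma(E):=\mathbb E\,\#\{\theta\in Z(w):(\theta,w)\in E\},\qquad\nu_T(E'):=\mathbb E\,|Z(u^T)\cap E'|.$$
The measure $\nu_T$ depends only on $(x_j)_{j\in T}$. The core of the proof is the following domination.

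**Proposition 3.1.** *There are measures $\gamma_T$ with $\sum_T\gamma_T=\gamma$ such that, for every $T$ and every Borel $\Phi\ge0$,*
$$\int\Phi(\theta,w_{T^c})\,d\gamma_T\le\tau^{-4p}N^{14p}\int\mathbb E_w\Phi(\theta,w_{T^c})\,d\nu_T(\theta). \tag{3.1}$$

In §3.2 and §3.3 we express both sides through a polynomial on the space of weights for which a given $\theta$ is a solution. In §3.4 we show that this polynomial is already large on sparse weights. We prove the proposition for type (S) in §3.5 and for type (C) in §3.6. The theorems are deduced in §3.7.

### 3.2 Reduction to Full Rank

At a solution the vectors $\psi_i(\theta)$ need not span the tangent space; they may even all vanish. We therefore split the possible solutions according to their rank $r$. When $r=0$, the space $\mathbb R^r$ is a point of unit mass and empty determinants equal 1.

**Lemma 3.2.** *For type (S), the set $G=\bigcup_{w\in(0,1]^N}Z(w)$ is a countable disjoint union of Borel sets $\sigma(A)$ of the following form. For some $r\le p$, $\sigma$ is an injective $C^1$ map from an open set $U\subset\mathbb R^r$ into a chart of $\Theta$, and $A\subset U$ is Borel. There are $C^1$ maps $a_1,\dots,a_N:U\to\mathbb R^r$ such that for $t\in A$ the vectors $a_i(t)$ span $\mathbb R^r$ and*
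$$V_t:=\Big\{w\in\mathbb R^N:\sum_iw_i\psi_i(\sigma(t))=0\Big\}=\Big\{w:\sum_iw_ia_i(t)=0\Big\}.$$

*Proof.* For an index set $B$ and $y\in\mathbb Q^{B^c}$, let $Y_{B,y}$ be the set of pairs $(\theta,w_B)\in\Theta\times\mathbb R^B$ such that $\theta$ is a nondegenerate zero of $\sum_{j\in B}w_j\psi_j+\sum_{i\notin B}y_i\psi_i$ and $(\psi_j(\theta))_{j\in B}$ is linearly independent. By the implicit function theorem, $Y_{B,y}$ is locally the graph of a $C^1$ map $\theta=\sigma(w_B)$ into a chart. This map is injective, since linear independence determines $w_B$ from $\theta$. By second countability, countably many such graphs cover all the sets $Y_{B,y}$.

Let $\theta\in Z(w)$, and let $B$ index a basis of the span of the $\psi_i(\theta)$. The weights for which $\theta$ is a zero form a linear graph over $\mathbb R^{B^c}$. A small change of $w$ within this graph makes $w_{B^c}$ rational and preserves nondegeneracy. So $\theta$ lies in the image of one of our maps whose domain has dimension $r=\operatorname{rank}(\psi_i(\theta))_i$. Assign $\theta$ to the first such map.

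Subdivide further according to the first set of $r$ independent rows of the $p\times N$ matrix $(\psi_i(\theta))_i$ in the chart. Let $a_i$ consist of these rows of $\psi_i\circ\sigma$. They have the same kernel as the whole matrix. All pieces are Borel, because $G$ and the images of the maps are countable unions of compact sets. ∎

### 3.3 From Counting Solutions to Integrating a Polynomial

On a piece of Lemma 3.2 define
$$P_t(w):=\det\sum_iw_i\,Da_i(t),\qquad J_t(w):=\det\sum_iw_i\,D\psi_i(\sigma(t)).$$
These are homogeneous polynomials in $w$ of degrees $r$ and $p$. For $t\in A$, we have $\sigma(t)\in Z(w)$ exactly when $w\in V_t$ and $J_t(w)\ne0$.

Suppose that $|B|=r$ and that $a_B(t)=(a_j(t))_{j\in B}$ is invertible on a Borel set $A'\subset A$. Fix $w_{B^c}$. Let $w(t)$ be its completion by
$$w_B(t)=-a_B(t)^{-1}\sum_{i\notin B}w_ia_i(t).$$
Differentiating $\sum_iw_i(t)a_i(t)=0$ shows that $t\mapsto w_B(t)$ has Jacobian $|P_t(w(t))|/|\det a_B(t)|$. The area formula [12] states that $\int\sum_{t:F(t)=y}g(t)\,dy=\int g\,|\det DF|\,dt$ for a $C^1$ map $F$ between open subsets of $\mathbb R^r$ and Borel $g\ge0$. Hence
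$$\int_{\mathbb R^B}\sum_{t\in A':\,w\in V_t}g(t,w)\,dw_B=\int_{A'}g(t,w(t))\,\frac{|P_t(w(t))|}{|\det a_B(t)|}\,dt. \tag{3.2}$$

### 3.4 The Main Component: Sparse Weights with a Large Jacobian

By Carathéodory's theorem, a solution for some positive weights is also a solution for weights supported on $p+1$ observations. This does not suffice, because those sparse weights could form a null set. In view of (3.2), we need a set of sparse weights that has substantial volume and on which $P_t$ is not small.

**Lemma 3.3.** *Let $a_1,\dots,a_N$ span $\mathbb R^r$, where $r\le p$. Suppose that $V=\{w:\sum w_ia_i=0\}$ contains a vector with positive entries. Let $P$ and $J$ be homogeneous polynomials of degrees $r$ and $p$, with $J$ not identically zero on $V$. Put*
$$W=V\cap[0,1]^N,\qquad m_i=\max_{w\in W}w_i,\qquad P^*=\max_W|P|.$$
*Then there are $B\subset T$, with $|B|=r$, $|T|=4p$ and $a_B$ invertible, such that*
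$$P^*\prod_{i\in T\setminus B}m_i\le N^{14p}\int|P(u)|\,\mathbf 1\{u\in W,\ J(u)\ne0\}\,du_{T\setminus B}. \tag{3.3}$$
*Here $u$ is the vector of $V$ that vanishes outside $T$ and has the given coordinates in $T\setminus B$.*

*Proof.* **Choice of $B$.** All $m_i$ are positive. Choose $B$ to maximize $|\det(m_ja_j)_{j\in B}|$. By Cramer's rule, for each $i\notin B$ there is $v^i\in V$, supported on $B\cup\{i\}$, with
$$v^i_i=m_i,\qquad|v^i_j|\le m_j\quad(j\in B).$$
These vectors form a basis of $V$. Each $w\in W$ equals $\sum_is_iv^i$ with $s_i=w_i/m_i\in[0,1]$.

**Choice of $T$.** The polynomial $P(\sum_is_iv^i)$ has at most $N^r$ monomials. One of them, $c_\alpha s^\alpha$, therefore satisfies $|c_\alpha|\ge P^*N^{-r}$. Choose also a monomial $s^{\alpha'}$ that occurs in $J(\sum_is_iv^i)$.

Averaging points of $W$ that attain $m_1,\dots,m_N$ gives $\bar w\in W$ with $\bar w_j\ge m_j/N$ for all $j$. Minimize $\sum_ib_i$ over nonnegative $b\in V$ with $b_B=\bar w_B$. This is a feasible linear program in $b_{B^c}$ with $r$ equality constraints. It has an optimal solution $b$ with at most $r$ nonzero coordinates outside $B$, and $\sum_ib_i\le N$.

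The set $B$ and the supports of $\alpha$, $\alpha'$ and $b$ together contain at most $3r+p\le4p$ indices. Let $T$ be any set of $4p$ indices containing them.

**A box of sparse weights.** For $s\in[0,1]^{T\setminus B}$ put
$$u(s)=\frac b{2N}+\frac1{N^3}\sum_{i\in T\setminus B}s_iv^i.$$
This vector lies in $V$ and vanishes outside $T$. Its coordinates are at most $1/2+4pN^{-3}\le1$, and those outside $B$ are nonnegative. For $j\in B$,
$$u_j(s)\ge m_j\Big(\frac1{2N^2}-\frac{4p}{N^3}\Big)\ge0,$$
since $N\ge8p$. Thus $u(s)\in W$.

The terms of degree $p$ in $J(u(s))$ include $s^{\alpha'}$, so $J(u(s))\ne0$ for almost every $s$. Likewise, $P(u(s))$ has degree at most $r$, and its coefficient of $s^\alpha$ is $N^{-3r}c_\alpha$.

Let $L_n$ be the Legendre polynomial of degree $n$ on $[0,1]$. It is bounded by 1, is orthogonal to polynomials of lower degree, and satisfies
$$\int_0^1s^nL_n(s)\,ds=\frac{n!^2}{(2n+1)!}\ge6^{-n}.$$
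Any monomial of degree at most $r$ other than $s^\alpha$ has some exponent smaller than the corresponding $\alpha_i$. It is thus orthogonal to $\prod_iL_{\alpha_i}(s_i)$. Consequently,
$$\int|P(u(s))|\,ds\ge\Big|\int P(u(s))\prod_iL_{\alpha_i}(s_i)\,ds\Big|\ge6^{-r}N^{-4r}P^*.$$
Finally, $du_{T\setminus B}=N^{-3(4p-r)}\prod_{i\in T\setminus B}m_i\,ds$. The total loss is $N^{12p}(6N)^r\le N^{14p}$. ∎

### 3.5 Proof of Proposition 3.1 for Type (S)

Fix a piece $\sigma(A)$. Since $\sigma(A)\subset G$, Lemma 3.3 applies to $V_t$, $P_t$ and $J_t$ for every $t\in A$. Split $A$ into sets $A_{B,T}$ according to the first pair $(B,T)$ that satisfies its conclusion. These sets are Borel, because $m_i(t)$ and $P_t^*$ are upper semicontinuous and the integral in (3.3) is Borel in $t$.

Let $\gamma_T$ be the restriction of $\gamma$ to those $\theta$ that lie in $\sigma(A_{B,T})$ for some piece and some $B$. Then $\sum_T\gamma_T=\gamma$.

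Put $\bar\Phi(t)=\mathbb E_w\Phi(\sigma(t),w_{T^c})$. We bound the joint density of $w_T$ by $\tau^{-4p}$ and apply (3.2). A vector $w\in V_t\cap[0,1]^N$ has $|P_t(w)|\le P^*_t$ and $0\le w_i\le m_i(t)$. Hence the contribution of $\sigma(A_{B,T})$ to the left side of (3.1) is at most
$$\tau^{-4p}\int_{A_{B,T}}\frac{\bar\Phi(t)}{|\det a_B(t)|}\,P_t^*\prod_{i\in T\setminus B}m_i(t)\,dt.$$
By (3.2) again, its contribution to the integral on the right side of (3.1) equals
$$\int_{A_{B,T}}\frac{\bar\Phi(t)}{|\det a_B(t)|}\int|P_t(u)|\,\mathbf 1\{u\in[0,1]^N,\ J_t(u)\ne0\}\,du_{T\setminus B}\,dt.$$
We compare the integrands by (3.3) and sum over the disjoint sets $\sigma(A_{B,T})$. ∎

### 3.6 Proof of Proposition 3.1 for Type (C)

Write $Z(w)=\{\hat\theta(w)\}$. We first show that the proposition survives limits. Suppose it holds for maps $\hat\theta_n$ with values in a fixed compact set, and that $\hat\theta_n(w)\to\hat\theta(w)$ for every nonzero $w\ge0$. The corresponding measures $\gamma^{(n)}$ and $\nu_T^{(n)}$ converge weakly to $\gamma$ and $\nu_T$. Along a subsequence each $\gamma_T^{(n)}$ converges weakly to some $\gamma_T$, and these limits sum to $\gamma$. Inequality (3.1) passes to the limit for continuous $\Phi\ge0$. It compares two finite measures, so it then holds for all Borel $\Phi\ge0$.

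For $\eta>0$, let $\hat\theta^\eta(w)$ minimize $\sum_iw_i(f(\theta,x_i)+\eta\|\theta\|^2)$ over $\Theta$. As $\eta\to0$ it converges to the minimizer of least norm. It therefore suffices to treat $\hat\theta^\eta$ for fixed $\eta$.

Define on $\mathbb R^p$ the convex $n$-Lipschitz functions
$$g_{i,n}(\theta)=\min_{\theta'\in\Theta}\big(f(\theta',x_i)+n\|\theta-\theta'\|\big).$$
On $\Theta$ they increase to $f(\cdot,x_i)$. Mollify $g_{i,n}$ at scale $n^{-2}$, which changes it by at most $1/n$, and add $\eta\|\theta\|^2$. The resulting functions are smooth and strongly convex. By §3.5, applied to their gradients, the proposition holds for their weighted minimizer $\hat\theta_n(w)$.

Since $g_{i,n}\ge\min f(\cdot,x_i)+n\operatorname{dist}(\cdot,\Theta)$, we have $\operatorname{dist}(\hat\theta_n(w),\Theta)=O(1/n)$ uniformly in $w$. Suppose that $\hat\theta_n(w)\to\bar\theta$ along a subsequence. Monotonicity gives $\liminf_ng_{i,n}(\hat\theta_n(w))\ge g_{i,l}(\bar\theta)$ for every $l$, so this lower limit is at least $f(\bar\theta,x_i)$. As $g_{i,n}\le f(\cdot,x_i)$ on $\Theta$, the point $\bar\theta$ minimizes the regularized energy. Hence $\hat\theta_n(w)\to\hat\theta^\eta(w)$. ∎

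### 3.7 Completing the Proofs

*Proof of Theorem 1.2.* The solution sets are countable with Borel graph, so sums over them are measurable [15, Theorem 18.10]. Conditionally on $x_1,\dots,x_N$, Proposition 3.1 gives
$$\int\min_T\Phi_T\,d\gamma\le\sum_T\int\Phi_T\,d\gamma_T\le\tau^{-4p}N^{14p}\sum_T\int\mathbb E_w\Phi_T\,d\nu_T.$$
In each term we first integrate over $(x_i)_{i\notin T}$, on which $\nu_T$ does not depend. By the definition of a pointwise test, the term has expectation at most $\mathbb E\nu_T(\Theta)\le K$. There are at most $N^{4p}$ terms. ∎

For Theorem 1.1 we combine (1.5) with the conditioning argument of Csiszár [10]. The next lemma does not require uniform weights.

**Lemma 3.4.** *Assume the integrability condition of Theorem 1.1. With probability at least $1-\delta$, for every $\theta\in Z_N$ there is a probability measure $\lambda'$ on $\mathcal X\times[0,1]$ such that $H(\lambda,\lambda')\le\varepsilon_N$ and $\theta$ solves the problem of the nonzero measure $E\mapsto\int_{E\times[0,1]}w\,d\lambda'$.*

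*Proof.* Given $T$, $\theta$ and $(x_j)_{j\in T}$, let $C$ be the set of $(z_i)_{i\notin T}$ for which some $w'_T\in[0,1]^T$ makes $\theta$ solve the problem of
$$\sum_{j\in T}w'_j\delta_{x_j}+\sum_{i\notin T}w_i\delta_{x_i}.$$
The admissible $w'_T$ form a compact convex set, given by countably many linear constraints with Borel coefficients. So membership in $C$ is a Borel condition, and the admissible $w'_T$ of least norm is a Borel function.

Let $\pi$ be the probability of $C$, and put $\Phi_T=\mathbf 1_C/\pi$, with $0/0=0$. This is a pointwise test. At each $\theta\in Z_N$ the actual sample lies in $C$ for every $T$. By (1.5) and Markov's inequality, with probability at least $1-\delta$ each $\theta\in Z_N$ has a set $T$ with
$$1/\pi\le K\tau^{-4p}N^{18p}/\delta.$$

Fix such $\theta$ and $T$. Draw new points $(z'_i)_{i\notin T}$ from $\lambda^{N-4p}$ conditioned on $C$. For $j\in T$ put $z'_j=(x_j,w'_j)$, using the admissible weights of least norm. Let $\lambda_i$ be the law of $z'_i$, and let $\lambda'=N^{-1}\sum_i\lambda_i$.

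The point $\theta$ solves the weighted problem of every realization of $(z'_i)$. Taking expectations shows that it solves the problem stated in the lemma. The expectations exist and the measure is nonzero, because $\lambda_i\le\lambda/\pi$ for $i\notin T$.

The conditioned law has relative entropy $\log(1/\pi)$ with respect to the product measure. Hence $\sum_{i\notin T}\mathrm{KL}(\lambda_i\|\lambda)\le\log(1/\pi)$. Since $H^2$ is convex and $H^2\le\min(\mathrm{KL},2)$,
$$H(\lambda,\lambda')^2\le\frac{\log(1/\pi)+8p}N\le\varepsilon_N^2,$$
where the last step uses $\log N\ge2$. ∎

*Proof of Theorem 1.1.* Let $\mu'$ be the normalization of the measure in Lemma 3.4, so that $\theta$ solves its problem. For uniform weights, the same construction applied to $\lambda$ returns $\mu$.

Put $g=\sqrt{w\,d\lambda}$ and $g'=\sqrt{w\,d\lambda'}$. Then $\|g-g'\|_2\le\varepsilon_N$ and $\|g\|_2^2=\mathbb Ew\ge1/2$. Taking marginals does not increase the Hellinger distance, so
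$$H(\mu,\mu')\le\Big\|\frac g{\|g\|_2}-\frac{g'}{\|g'\|_2}\Big\|_2\le\frac{2\|g-g'\|_2}{\|g\|_2}\le3\varepsilon_N.\qquad∎$$
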